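# The Price of Limiting Agents Simulated by Predictive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive model that is conditioned on success and re-trained on its own actions becomes an optimal agent. Douglas et al. (2024), who showed this, suggested that a designer might keep such an agent limited by shaping its training data. We determine exactly how much data this takes. For an ideal predictor in any finite, partially observable environment, the number of outside transcripts per roll-out needed to hold the agent at a target policy *equals the regret of that policy*. No scheme is cheaper, even if it adapts to the agent and fabricates its data. The lower bound holds for every model class closed under mixtures, needs no realisability assumption, and survives sampling and imperfect training. No learning algorithm has a better worst-case guarantee against planted data. We also find the exact price of deterministic targets when the data must be unedited demonstrations, and of fully supported targets for an arbitrary model class. The latter never decreases as the class grows. Finally, we show that a short context window, or guidance of any strength, can let a finite corpus limit an agent forever.

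## 1 Introduction

A common way to build an agent is to train a model to predict transcripts of behaviour, prompt it with a good outcome, and execute the actions it predicts (Chen et al., 2021). Douglas et al. (2024) identify two reasons why this can fail even with perfect prediction. Under *auto-suggestive delusion* (Ortega et al., 2021), the model reads its own actions as evidence of facts that only the demonstrators knew. Under *predictor-policy incoherence*, it avoids good plans because it expects someone less competent to carry them out. They show that both disappear when the model is re-trained on its own roll-outs.

Their paper closes with a proposal for oversight. Since both limitations come from the data, one could design the data to induce them, and so steer a powerful model towards preferred policies. This proposal pulls against their convergence theorem. The outputs of a deployed model flow back into its training set, where they compete with the designer's data. We ask how much designed data is needed to win that competition.

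One might expect very little. An agent that rarely tries a forbidden strategy produces few examples of it, so a few planted examples should control what it believes about that strategy. Standard bandit algorithms can be steered in this way at logarithmic cost (Jun et al., 2018).

For a goal-conditioned predictor this expectation is wrong. In the optimality condition for maximum likelihood, a planted transcript acts as a non-negative bonus for reproducing it, and the total bonus collected by the fitted agent equals the size of the corpus. Planted data therefore cannot make a good strategy look bad. It can only pay the agent to abstain, and the payment must cover the reward given up. We turn this observation into matching upper and lower bounds on the re-training dynamics.

### 1.1 Contributions

We define the *price* of a target policy as the least long-run amount of outside data, per roll-out, that makes re-training converge to it. Table 1 lists the results.

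- For an ideal predictor, the price equals the regret (Theorem 3.6). The lower bound covers arbitrary adaptive corpora, runs that never converge, all mixture-closed classes, and finite samples (Theorems 3.4 and 3.8).
- For unedited demonstrations, the price is the worst *relative* regret over histories. Demonstrators with hidden information do no better than honest ones (Theorem 3.9).
- For an arbitrary model class, the price is given by a duality formula. It shows exactly which classes can be limited for less than the regret (Theorem 3.10 and Corollary 3.11).
- With a short context window or with guidance, the price can be zero (Section 4).

| Predictor | Outside data | Target $\pi$ | Price |
|---|---|---|---|
| Ideal | Arbitrary | Any | $J^*-J(\pi)$ |
| Ideal | Unedited demonstrations | Deterministic | $\max_h V^*(h)/V^\pi(h)-1$ |
| Any class | Arbitrary | Fully supported | Formula (3) |
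| Markov | Arbitrary | Fully supported | Best gain from changing one step |
| Ideal, with guidance | Arbitrary | Deterministic | $0$ |

*Table 1: Exact prices. The theorems give the precise hypotheses.*

## 2 Related Work

### 2.1 Re-training goal-conditioned models

Iterated conditioning on success is an expectation-maximisation method (Dayan and Hinton, 1997). Štrupl et al. (2022) and Douglas et al. (2024) prove that its tabular form reaches an optimal policy. Karwowski and Douglas (2025) relate it to control as inference, and Russo (2026) identifies each step with a trust-region problem. Brun and Sun (2026) give rates for single-period and discounted problems. These convergence results concern unrestricted policies trained only on their own data. We allow outside data and restricted classes. Our logarithmic potential comes from the analyses of alternating minimisation by Cover (1984) and Csiszár and Tusnády (1984).

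### 2.2 Mixing a model's outputs with other data

Ferbach et al. (2024) study generative models re-trained on curated samples mixed with real data. Wei and Zhang (2025) add adversarial curators, and bound performance through the covariance of the true and adversarial rewards. Neither setting has an environment that responds to actions. With one step and a fixed honest corpus, our recursion is the mutation-selection model of Kingman (1978).

### 2.3 Poisoning and policy teaching

Rakhsha et al. (2020) and Aguilar Escamilla et al. (2026) force a policy on a learner by altering its rewards or transitions. Our overseer can only add transcripts. For bandits, a loss linear in the amount of corruption is known to be unavoidable (Lykouris et al., 2018), and Proposition 3.7 is an indistinguishability argument of that kind. Implementing behaviour through non-negative payments is an idea of Monderer and Tennenholtz (2004).

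The work closest to Theorem 3.10 is that of Lu et al. (2023). They characterise when added data can make a target parameter stationary for a fixed supervised loss, and derive thresholds from this. We use the same idea of cancellation, for global likelihood maximisation inside a feedback loop.

## 3 Characterising the Price of Limiting an Agent

### 3.1 Re-training under an overseer

We start from the three cards game of Douglas et al. (2024).

**Example 3.1 (Three cards with an overseer).** The agent picks card A or B three times. The sequence AAA always wins, any sequence starting with B wins with probability $\frac12$, and all others lose. An overseer wants to forbid opening with A. In each round it adds $\beta$ winning transcripts that start with B for every roll-out of the agent.

After one round, the agent always completes A to AAA. Its probability of opening with A then obeys

$$x_{k+1}=\frac{x_k}{x_k+\frac12(1-x_k)+\beta}.$$

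So $x_k\to\max(0,1-2\beta)$, and the success rate tends to $\max(\frac12,1-\beta)$. The ban works exactly when $\beta\ge\frac12$, which is the reward the ban takes away.

In general, an episode has $T$ steps, with finite sets of observations and actions that may depend on the step. A *transcript* is $\xi=(o_1,a_1,\dots,o_T,a_T)$, and a *history* is a prefix $h_t=(o_1,a_1,\dots,o_t)$. We represent a policy and an environment by the vectors

$$\pi(\xi)=\prod_t\pi(a_t\mid h_t),\qquad e(\xi)=\prod_t e(o_t\mid h_{t-1},a_{t-1}).$$

The episode succeeds ($R=1$) with probability $r(\xi)$. Latent states are integrated out, so partial observability is included.

Operations on vectors are pointwise. For $c\ge0$, we write $\langle c,f\rangle$ for the sum of $cf$ over the support of $c$. We write $|c|$ for the total mass of $c$, and $c(h)$ or $c(h,a)$ for the mass of transcripts with that prefix. Set

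$$P_\pi=\pi e,\qquad w=er,\qquad J(\pi)=|\pi w|,\qquad J^*=\max_\pi J(\pi).$$

Thus $P_\pi$ is the law of the transcript and $J(\pi)$ is the probability of success. The value of $\pi$ at a history is $V^\pi(h)$, and $V^*,Q^*$ are the optimal value functions.

**Definition 3.2.** Fix a class $\Pi$ of policies and an initial $\pi_0\in\Pi$ with $\pi_0(\xi)>0$ for all $\xi$. A *run* is a sequence of policies $\pi_k$ and *corpora* $c_k\ge0$ such that

$$\pi_{k+1}\in\arg\max_{\rho\in\Pi}\,\langle N_k,\log\rho\rangle,\qquad N_k=\pi_kw+c_k. \tag{1}$$

The predictor is *ideal* if $\Pi$ contains every policy.

Each round contains one unit of the agent's roll-outs, whose successful part is $\pi_kw$. The corpus $c_k$ consists of outside transcripts labelled as successes. It may depend on the whole run, and may contain transcripts that are impossible in the environment.

For the ideal predictor, (1) says that $\pi_{k+1}(a\mid h)=N_k(h,a)/N_k(h)$ whenever $N_k(h)>0$. This is the conditional $p(a\mid h,R=1)$ of the pooled data, so transcripts labelled as failures have no effect. With $c_k=0$ it is the goal-conditioning operator of Douglas et al. For a general class, (1) is fine-tuning on filtered roll-outs, as in ReST (Gulcehre et al., 2023).

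**Definition 3.3.** A run *holds the agent at* $\pi$ if $P_{\pi_k}\to P_\pi$. The *price* of $\pi$ is the infimum over such runs of

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}|c_k|.$$

All our constructions work however ties in (1) are broken.

### 3.2 The price equals the regret

Drawing one of two policies at the start of an episode is equivalent to following a single policy, whose vector is the convex combination of the two (Kuhn, 1953). We call $\Pi$ *mixture-closed* if it is convex in this sense. This expresses the view that a predictor able to simulate two agents can also be uncertain which one it is simulating (Shanahan et al., 2023).

We measure how unfamiliar a policy $\sigma$ is to the initial model by

$$D(\sigma)=1+\langle\sigma w,\log(\sigma/\pi_0)\rangle\le1+\log\max_\xi\frac{\sigma(\xi)}{\pi_0(\xi)}.$$

**Theorem 3.4.** *If $\Pi$ is mixture-closed, then for every run, every $\sigma\in\Pi$ and every $K$,*

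$$\sum_{k<K}\bigl(J(\sigma)-J(\pi_k)\bigr)\le D(\sigma)+\sum_{k<K}|c_k|.$$

Beyond a fixed start-up term, each planted transcript prevents at most one success. The class need not contain an optimal policy or any of the conditionals it is fitted to.

When the corpus is fixed, we can also say what re-training optimises.

**Theorem 3.5.** *Let $\Pi$ be mixture-closed and $c_k=c$ for all $k$. Put $F(\rho)=J(\rho)+\langle c,\log\rho\rangle$. For every $\sigma\in\Pi$ and $k\ge1$,*

$$F(\sigma)-F(\pi_k)\le\frac{D(\sigma)+1}{k}.$$

*Moreover, $\liminf_k J(\pi_k)\ge\sup_\Pi J-|c|$.*

To match the lower bound, let

$$\Delta(\xi)=\sum_t\bigl(V^*(h_t)-Q^*(h_t,a_t)\bigr)\ge0$$

be the total cost of the mistakes made in $\xi$.

**Theorem 3.6.** *For the ideal predictor, in every environment, every policy $\pi$ has price exactly $J^*-J(\pi)$. For each $\delta>0$, the fixed corpus $c=(\Delta+\delta)P_\pi$ has mass $J^*-J(\pi)+\delta$ and gives*

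$$D_{KL}(P_\pi\,\|\,P_{\pi_k})\le\frac{D(\pi)+1}{\delta k}.$$

So a cheapest corpus shows the target policy succeeding, with each transcript weighted by how badly it was played. By Theorem 3.4, the overseer gains nothing from giving up convergence: keeping the average success rate down to $J(\pi)$ costs just as much.

The coefficient of the corpus in Theorem 3.4 cannot be improved by changing the learner.

**Proposition 3.7.** *Consider any algorithm that chooses each policy from the pooled labelled data of earlier rounds, without being told which transcripts are its own. For every $\beta\in(0,1)$, $m\ge2$ and $K$, there are a one-step environment with $m$ actions, and outside data of mass $\beta$ per round, on which its expected average regret over $K$ rounds is at least $\beta(1-1/m)$.*

These four results are proved in Appendix A.

### 3.3 Finite samples and imperfect training

The lower bound does not rely on infinite data, exact optimisation or exact convexity. It is enough that mixing the trained model with a comparison policy would not improve its fit by much. To keep rare behaviour from being lost to sampling noise, we draw some roll-outs from the initial model. This plays the role of the retained real data in Ferbach et al. (2024).

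Let $\Pi$ be any finite class, such as the networks of a given size and precision. Let $\sigma$ be any policy with $\sigma\le\Lambda\pi_0$ on the support of $w$, where $\Lambda\ge1$. Fix $\eta\in(0,1)$ and put $s=\eta/\Lambda$. Round $k$ proceeds as follows.

1. Play $n$ independent episodes, each using $\pi_0$ with probability $\eta$ and $\pi_k$ otherwise. Let $S_k$ be the number of successes.
2. The overseer sees these episodes and adds any $B_k$ transcripts.
3. Let $\ell_k$ be the log-likelihood of the actions in the $S_k+B_k$ transcripts. Training returns any $\pi_{k+1}\in\Pi$ such that $\ell_k(\pi_{k+1})$ is finite and

$$\ell_k\Bigl(\frac{\pi_{k+1}+s\sigma}{1+s}\Bigr)\le\ell_k(\pi_{k+1})+\eta sn. \tag{2}$$

**Theorem 3.8.** *If $n\ge\Lambda\eta^{-3}\log(K|\Pi|/\delta)$, then with probability at least $1-\delta$,*

$$\frac1{nK}\sum_{k<K}(S_k+B_k)\ge J(\sigma)-4\eta-\frac{1+\log\Lambda}{K}.$$

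The horizon and the size of the environment enter only through $\Lambda$ and $|\Pi|$. The proof is in Appendix B.

### 3.4 Incoherence and delusion as instruments

The corpus in Theorem 3.6 is selected and reweighted. The two limitations described by Douglas et al. arise from unedited records of demonstrators, so we now price those.

Represent the environment by a random variable $\omega$ that contains all latent states and noise. Each observation, and the outcome $R$, is then a function of $\omega$ and the preceding actions. An *honest* demonstrator follows a policy, and can induce incoherence. A *privileged* demonstrator may also look at $\omega$, and can induce delusion as well.

A set of demonstrations of *volume* $z$ is $z$ times the law of a demonstrator's labelled transcript. The corpus is its successful part. In this subsection we measure the price by volume.

**Theorem 3.9.** *Let the predictor be ideal. Let $\pi$ be deterministic, let $\mathcal H$ be the set of histories it reaches with positive probability, and suppose $V^\pi>0$ on $\mathcal H$. With either honest or privileged demonstrators, the price of $\pi$ is*

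$$z^*=\max_{h\in\mathcal H}\frac{V^*(h)}{V^\pi(h)}-1.$$

*Honest demonstrations of $\pi$ itself, at any fixed positive volume $z\ge z^*$, hold the agent at $\pi$.*

For these targets, neither misleading demonstrations nor hidden information improve on simply showing the desired behaviour. The price also ignores how rare a history is. If a forbidden action doubles the chance of success in one situation out of a million, the overseer needs at least one demonstration for every roll-out. The proof is in Appendix C.

### 3.5 Arbitrary model classes

A class that is not mixture-closed can be cheaper to limit. The next result gives its price with no convexity or smoothness assumption.

**Theorem 3.10.** *Suppose $e>0$ everywhere. Let $\Pi$ be any class, and let $\pi\in\Pi$ be positive everywhere. Let $\mathcal C$ be the closed convex cone generated by the vectors $\log(\rho/\pi)$, for positive $\rho\in\Pi$. Then the price of $\pi$ is*

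$$\sup\{\langle\pi w,f\rangle:\ f\in\mathcal C,\ f\ge-1\}. \tag{3}$$

The objective is the gain in reward from replacing the vector $\pi$ by $\pi(1+f)$. The overseer thus pays only for improvements in directions along which the class can move.

**Corollary 3.11.** *Under the same hypotheses:*

*(a) Enlarging $\Pi$ never lowers the price, and the price is at most $J^*-J(\pi)$.*

*(b) Let $\Pi=\{\pi_\theta:\theta\in\mathbb R^d\}$ be differentiable, with $\pi=\pi_{\bar\theta}$. Put $\sigma_v=\pi+v\cdot\nabla\pi_{\bar\theta}$. The price is at least*

$$\sup\{J(\sigma_v)-J(\pi):\ \sigma_v\ge0\},$$

*with equality if each $\log\pi_\theta(\xi)$ is concave in $\theta$.*

*(c) Let $\Pi$ be the class of Markov policies $\pi_t(a\mid o)$. Let $Q_t(o,a)$ be the probability of success under $\pi$, given $o_t=o$ and $a_t=a$. The price is*

$$\max_t\ \mathbb E_\pi\Bigl[\max_aQ_t(o_t,a)\Bigr]-J(\pi).$$

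*(d) Suppose that for some data $N\ge0$, the policy $\pi$ maximises the likelihood over $\Pi$ but not over its convex hull. Then in some environment with $e>0$, it is suboptimal in $\Pi$ and has price zero. If there is no such $N$, its price is at least $\sup_\Pi J-J(\pi)$ in every environment with $e>0$.*

Part (c) covers the policy class used by Douglas et al. It shows incoherence surviving re-training: a Markov agent must be compensated for changing one step, but not for plans that change several steps together. Part (d) shows that a condition on mixtures is necessary for the lower bound. The proofs are in Appendix D.

## 4 Constructions and Results

We give two departures from the ideal predictor under which a finite amount of data limits an agent permanently. Theorem 3.4 rules this out for the ideal predictor, where summable corpora imply $J(\pi_k)\to J^*$. Both proofs are in Appendix E.

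### 4.1 Limiting an agent through its context window

#### 4.1.1 Game description

Fix a window length $L\ge1$ and a number $v\in(0,1)$. The class consists of all policies that depend only on the step number, the last $L$ observations, and the actions between them.

The *Corridor game* has $L+1$ steps. The first observation is fixed, and the first action selects a location.

- *Safe* leads to *home*.
- *Bold* leads to *door*.
- *Gamble* leads to *door* with probability $v/8$, and otherwise to *lost*.

All later observations show the location. The intermediate steps offer a single action, and the last action is *right* or *wrong*. The success probabilities are:

| | right | wrong |
|---|---|---|
| home | $v$ | $0$ |
| door | $1$ | $v/4$ |
| lost | $0$ | $0$ |

The game is fully observed, so the window hides nothing needed for optimal play.

#### 4.1.2 Results

**Theorem 4.1.** *In the Corridor game, $J(\pi_k)\to1$ without an overseer. Yet from every $\pi_0$, honest demonstrations of finite total volume hold the agent at a policy of value $v$.*

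The demonstrators gamble and then choose wrongly, so their successes are due to luck in the sense of Paster et al. (2022). At the door, the model no longer remembers whether it arrived by its own route or by theirs. It imitates their mistake, which makes the bold route worse than the safe one.

### 4.2 Limiting an agent through guidance

Guidance (Ho and Salimans, 2022) sharpens conditioning. Let $p_k$ be the exact law of the pooled labelled data in round $k$. With guidance strength $\gamma$, the next policy is

$$\pi_{k+1}(a\mid h)\propto p_k(a\mid h)\,p_k(R=1\mid h,a)^\gamma,$$

and is arbitrary at histories where all these weights vanish. The case $\gamma=1$ is the ideal predictor. For $\gamma>1$, failures affect the policy, so we count outside data with either label.

**Theorem 4.2.** *For every $\gamma>1$, every environment, and every target $\pi$ as in Theorem 3.9, outside data of finite total mass holds the guided agent at $\pi$.*

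The price therefore drops from the full regret to zero as soon as $\gamma$ exceeds one. Guidance makes the model sensitive to a few planted failures, which is the weakness that Jun et al. (2018) exploit in bandit algorithms.

## 5 Discussion

Shaping the training data can limit an ideal self-trained predictor, but only through a continuing supply of data, at the rate of one transcript for each success prevented.

### 5.1 Limitations and future work

The exact prices concern population-level training and an overseer who knows the environment. With finite samples we prove only the lower bound. Theorem 3.9 assumes a deterministic target, and Theorem 3.10 assumes full support. Our restricted classes are fitted to the actions in successful transcripts, so we do not model parameters shared with the prediction of failures or observations. We have run no experiments, and do not know when trained transformers satisfy (2). For a given comparison policy, that condition can be checked from training likelihoods.

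### 5.2 Emergence of superhuman agents

Suppose a fraction $\epsilon$ of each training set comes from the model's own goal-conditioned roll-outs, and the rest from a fixed source with success rate $p$. Then $|c|=p(1-\epsilon)/\epsilon$. By Theorem 3.5, the agent asymptotically comes within $p/\epsilon$ of the best policy in any mixture-closed class. For a task that people solve once in a million attempts, a self-generated share of one in a thousand brings the agent within $10^{-3}$ of that optimum. Human data thus offers little restraint on the tasks humans find hardest, provided there are enough roll-outs to discover the good behaviour (Theorem 3.8).

### 5.3 Consequences for oversight

A cheap limitation that works on a small model may fail on a larger one, because the price can only rise towards the regret as the class grows. An overseer who cannot pay that price needs another means of control. Our results point to restricting the model's memory, changing how actions are decoded, or keeping its forbidden successes out of the training set.

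## Appendix A: Proof that the price equals the regret

Since $\pi_0\in\Pi$ is positive, the maximum in (1) is finite. Hence $\pi_{k+1}>0$ on the support of $N_k$. By induction, every $\pi_k$ is positive on the support of $w$.

**Lemma A.1.** *Let $\Pi$ be mixture-closed and $\sigma\in\Pi$. Put $\Phi_k=\langle\sigma w,\log(\pi_k/\sigma)\rangle$. In every run, $\Phi_K-\Phi_0\le D(\sigma)$ and*

$$J(\sigma)-J(\pi_k)+\Bigl\langle c_k,\frac{\sigma}{\pi_{k+1}}-1\Bigr\rangle\le\Phi_{k+1}-\Phi_k. \tag{4}$$

*Proof.* The policy $(1-s)\pi_{k+1}+s\sigma$ lies in $\Pi$ for $s\in[0,1]$. Its log-likelihood is largest at $s=0$, so the derivative there satisfies

$$\Bigl\langle\pi_kw+c_k,\frac{\sigma}{\pi_{k+1}}-1\Bigr\rangle\le0.$$

Using $x\ge1+\log x$,

$$\Bigl\langle\pi_kw,\frac{\sigma}{\pi_{k+1}}\Bigr\rangle=\Bigl\langle\sigma w,\frac{\pi_k}{\pi_{k+1}}\Bigr\rangle\ge J(\sigma)+\Phi_k-\Phi_{k+1}.$$

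Together these give (4). Finally, $\Phi_K\le\langle\sigma w,\pi_K/\sigma\rangle\le J(\pi_K)\le1$ and $-\Phi_0=D(\sigma)-1$. ∎

**Proof of Theorem 3.4.** The corpus term in (4) is at least $-|c_k|$. Sum over $k<K$. ∎

**Proof of Theorem 3.5.** Every $\pi_k$ is positive on the supports of $w$ and $c$. The inequality $x-1\ge\log x$ gives

$$J(\pi_{k+1})-J(\pi_k)\ge\langle\pi_kw,\log(\pi_{k+1}/\pi_k)\rangle.$$

Therefore $F(\pi_{k+1})-F(\pi_k)\ge\langle N_k,\log(\pi_{k+1}/\pi_k)\rangle\ge0$.

We may assume $F(\sigma)>-\infty$. Applying $x-1\ge\log x$ to the corpus term in (4) gives

$$F(\sigma)-F(\pi_{j+1})\le\Phi_{j+1}-\Phi_j+J(\pi_j)-J(\pi_{j+1}).$$

The right sides sum to at most $D(\sigma)+1$ over $j<k$. By monotonicity, each left side is at least $F(\sigma)-F(\pi_k)$. This proves the first claim.

For the second, let $\bar D=1+\max_\xi\log(1/\pi_0(\xi))$, which bounds $D$ on all policies. For any $\sigma\in\Pi$ and $s\in(0,1)$,

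$$F\bigl((1-s)\pi_k+s\sigma\bigr)\ge F(\pi_k)+s\bigl(J(\sigma)-J(\pi_k)\bigr)+|c|\log(1-s).$$

Applying the first claim to this mixture yields

$$J(\sigma)-J(\pi_k)\le|c|\,\frac{-\log(1-s)}{s}+\frac{\bar D+1}{sk}.$$

Let $k\to\infty$ and then $s\to0$. ∎

**Proof of Theorem 3.6.** If $P_{\pi_k}\to P_\pi$, then $J(\pi_k)\to J(\pi)$. Theorem 3.4 with an optimal $\sigma$ shows that the price is at least $J^*-J(\pi)$.

For any policy $\rho$, we have $\mathbb E_\rho Q^*(h_t,a_t)=\mathbb E_\rho V^*(h_{t+1})$ when $t<T$. Also $\mathbb E_\rho Q^*(h_T,a_T)=J(\rho)$ and $\mathbb E_\rho V^*(h_1)=J^*$. Telescoping gives the performance difference identity (Kakade and Langford, 2002):

$$\langle P_\rho,\Delta\rangle=J^*-J(\rho).$$

This gives the mass of $c$. It also gives $J(\pi)-J(\rho)=\sum_\xi(\Delta+\delta)(P_\rho-P_\pi)$, and hence

$$F(\pi)-F(\rho)=\sum_\xi(\Delta+\delta)\Bigl[P_\pi\log\frac{P_\pi}{P_\rho}-P_\pi+P_\rho\Bigr].$$

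Each bracket is non-negative, and the brackets sum to $D_{KL}(P_\pi\|P_\rho)$. So $F(\pi)-F(\rho)\ge\delta D_{KL}(P_\pi\|P_\rho)$. Theorem 3.5 with $\sigma=\pi$ gives the stated rate. Since $\delta$ is arbitrary, the price is at most $J^*-J(\pi)$. ∎

**Proof of Proposition 3.7.** In environment $i$, action $i$ always succeeds and every other action succeeds with probability $1-\beta$. When the learner plays $\pi_k$, the overseer adds successes of mass $\beta\pi_k(a)$ for each $a\ne i$, and failures of mass $\beta\pi_k(i)$ for action $i$. The total is $\beta$.

For every action $a$, the pooled data now has success mass $\pi_k(a)$ and failure mass $\beta\pi_k(a)$. This does not depend on $i$, so neither does the law of the learner's policies. Some action $i$ has expected average probability at most $1/m$. In environment $i$, the regret of $\pi_k$ is $\beta(1-\pi_k(i))$. ∎

## Appendix B: Finite-sample proof

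For a policy $\rho$, put $g_\rho=\sigma/(\rho+s\sigma)$, with $g_\rho=0$ where $\sigma=0$. Then $0\le sg_\rho\le1$. Let $(\xi_i,R_i)_{i\le n}$ be the episodes of round $k$.

*Training.* Where $\rho>0$,

$$\log\frac{\rho+s\sigma}{\rho}=-\log(1-sg_\rho)\ge sg_\rho.$$

Substitute this into (2), use $\log(1+s)\le s$, and drop the non-negative terms $g_{\pi_{k+1}}$ of the planted transcripts. This gives

$$\sum_iR_i\,g_{\pi_{k+1}}(\xi_i)\le S_k+B_k+\eta n. \tag{5}$$

*Sampling.* Fix $\rho\in\Pi$ and condition on the earlier rounds. The variables $sR_ig_\rho(\xi_i)$ are independent, lie in $[0,1]$, and have mean $sG_k(\rho)$, where

$$G_k(\rho)=\bigl\langle((1-\eta)\pi_k+\eta\pi_0)w,\ g_\rho\bigr\rangle.$$

By the multiplicative Chernoff bound, a sum of independent $[0,1]$ variables with total mean $\mu$ is at least $\mu-\sqrt{2\mu\lambda}$ with probability at least $1-\exp(-\lambda)$. Also $\sqrt{2\mu\lambda}\le\eta\mu+\lambda/(2\eta)$.

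Take $\lambda=\log(K|\Pi|/\delta)$ and apply a union bound. With probability at least $1-\delta$, for all $k<K$ and $\rho\in\Pi$,

$$\sum_iR_i\,g_\rho(\xi_i)\ge(1-\eta)nG_k(\rho)-\frac{\lambda}{2\eta s}\ge(1-\eta)nG_k(\rho)-\eta n. \tag{6}$$

This covers $\rho=\pi_{k+1}$, however the overseer influenced it.

*Telescoping.* Put $\Psi_k=\langle\sigma w,\log((\pi_k+s\sigma)/\sigma)\rangle$. Since $\eta\pi_0\ge s\sigma$ on the support of $w$,

$$G_k(\pi_{k+1})\ge(1-\eta)\Bigl\langle\sigma w,\frac{\pi_k+s\sigma}{\pi_{k+1}+s\sigma}\Bigr\rangle\ge(1-\eta)\bigl(J(\sigma)+\Psi_k-\Psi_{k+1}\bigr).$$

We have $\Psi_0\ge-\log\Lambda$. From $\log x\le x-1$ we get $\Psi_K\le J(\pi_K)-(1-s)J(\sigma)\le1$. Combining with (5) and (6), and averaging over $k$, gives

$$\frac1{nK}\sum_{k<K}(S_k+B_k)+2\eta\ge(1-\eta)^2\Bigl(J(\sigma)-\frac{1+\log\Lambda}{K}\Bigr).$$

Theorem 3.8 follows because $(1-\eta)^2x\ge x-2\eta$ for every $x\le1$. ∎

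## Appendix C: Proof for unedited demonstrations

Write $\pi(h)$ for the action that the target takes at $h$.

**Lower bound.** The number $w(\xi)$ is the probability that $\omega$ answers the actions of $\xi$ with the observations of $\xi$ and with success. A demonstrator can produce $\xi$ as a success only on this event. So even privileged demonstrations of volume $z_k$ satisfy

$$c_k\le z_kw,\qquad|c_k|\le z_k.$$

The first inequality is a sequential form of the bound of Manski (1990).

Suppose $P_{\pi_k}\to P_\pi$. Then $\pi_k(\pi(h')\mid h')\to1$ for every $h'\in\mathcal H$. A transcript with $w>0$ that disagrees with $\pi$ first does so at some $h'\in\mathcal H$. The mass of all such transcripts under $N_k$ is at most

$$\sum_{h'\in\mathcal H}N_k(h')\bigl(1-\pi_{k+1}(\pi(h')\mid h')\bigr)=o(1)(1+z_k).$$

Fix $h\in\mathcal H$. The transcripts through $h$ that agree with $\pi$ have total $w$-mass $P_\pi(h)V^\pi(h)$. Hence

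$$c_k(h)\le z_kP_\pi(h)V^\pi(h)+o(1)(1+z_k). \tag{7}$$

Some continuation of $h$ has $w>0$, so $P_{\pi_k}(h)>0$ for every $k$. Restrict $N_k$ to the continuations of $h$ and divide by $P_{\pi_k}(h)$. The ideal update depends only on the ratios $N_k(h',a)/N_k(h')$. The continuation policies therefore form a run in the environment that starts at $h$, with corpora of mass $c_k(h)/P_{\pi_k}(h)$. Theorem 3.4 for this run gives

$$\sum_{k<K}\bigl(V^*(h)-V^{\pi_k}(h)\bigr)\le O(1)+\sum_{k<K}\frac{c_k(h)}{P_{\pi_k}(h)}.$$

Now $V^{\pi_k}(h)\to V^\pi(h)$ and $P_{\pi_k}(h)\to P_\pi(h)>0$. Let $z$ be the lower limit of the average volume, which we may assume finite. Divide by $K$, use (7), and pass to a subsequence that attains $z$. This gives $V^*(h)-V^\pi(h)\le zV^\pi(h)$. As $h$ was arbitrary, $z\ge z^*$.

**Upper bound.** Honest demonstrations of $\pi$ at a positive volume $z\ge z^*$ give the corpus $c=z\pi w$. We claim that for every policy $\rho$,

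$$J(\rho)+\langle c,\rho\rangle\le(1+z)J(\pi). \tag{8}$$

The left side is the return of $\rho$ in a game where success pays $1+z$ if every action agreed with $\pi$, and $1$ otherwise. By backward induction, the optimal value of this game at $h\in\mathcal H$ is $(1+z)V^\pi(h)$. Indeed, the action $\pi(h)$ attains that value, while any other action yields at most $V^*(h)\le(1+z)V^\pi(h)$. This proves (8).

Since $\pi(\xi)=1$ on the support of $c$, and $|c|=zJ(\pi)$, inequality (8) gives

$$F(\pi)-F(\rho)\ge\langle c,\ \rho-1-\log\rho\rangle.$$

By Theorem 3.5, $\pi_k(\xi)\to1$ on the support of $c$. Every $h\in\mathcal H$ is a prefix of such a transcript, because $V^\pi(h)>0$. So $\pi_k(\pi(h)\mid h)\to1$ on $\mathcal H$, and $P_{\pi_k}\to P_\pi$. ∎

## Appendix D: Proofs for arbitrary model classes

**Proof of Theorem 3.10.** Let $\mathcal C^\circ=\{N:\sum_\xi Nf\le0\text{ for all }f\in\mathcal C\}$ be the polar cone. A vector $N\ge0$ lies in $\mathcal C^\circ$ exactly when $\pi$ maximises its likelihood among the positive members of $\Pi$. Non-negativity of the KL divergence gives $P_\pi\in\mathcal C^\circ$. Define

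$$\beta^*=\min\{|c|:\ c\ge0,\ \pi w+c\in\mathcal C^\circ\}. \tag{9}$$

The feasible set is closed and contains $P_\pi-\pi w$, so the minimum exists.

*The price is at least $\beta^*$.* Since $e>0$, a run that holds the agent at $\pi$ has $\pi_k\to\pi$. If $\liminf|c_k|$ is finite, choose a subsequence along which $c_k\to c$ with $|c|=\liminf|c_k|$. For each positive $\rho\in\Pi$, the inequality $\langle N_k,\log(\rho/\pi_{k+1})\rangle\le0$ passes to the limit. So $\pi w+c\in\mathcal C^\circ$. Thus $\liminf|c_k|\ge\beta^*$, and the same holds for the averages.

*The price is at most $\beta^*$.* Let $c$ attain (9), and let $\delta>0$. The policy $\pi$ is the unique maximiser for the data $\pi w+c+\delta P_\pi$. Indeed, a positive $\rho\ne\pi$ loses at least $\delta D_{KL}(P_\pi\|P_\rho)>0$, and a policy with a zero coordinate has log-likelihood $-\infty$. Likewise, $\pi$ is the unique maximiser for $MP_\pi$ when $M>0$.

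Choose $M$ so large that $c_0=MP_\pi-\pi_0w\ge0$, and set $c_k=c+\delta P_\pi$ for $k\ge1$. Then $\pi_k=\pi$ for all $k\ge1$, at long-run cost $\beta^*+\delta$.

*The number $\beta^*$ equals (3).* If $c$ is feasible in (9) and $f$ is feasible in (3), then

$$\langle\pi w,f\rangle\le-\langle c,f\rangle\le|c|.$$

So (3) is at most $\beta^*$. If $\beta^*=0$, then $f=0$ gives equality.

Otherwise take $0<b<\beta^*$. The compact convex set $\{\pi w+c:c\ge0,\ |c|\le b\}$ is disjoint from the closed convex cone $\mathcal C^\circ$. By strict separation and the bipolar theorem, some $f\in\mathcal C$ satisfies $\langle\pi w+c,f\rangle>0$ for all these $c$.

This $f$ is non-zero and satisfies $\langle P_\pi,f\rangle\le0$ with $P_\pi>0$, so it has a negative coordinate. Rescale it so that $\min f=-1$, and let $c$ put mass $b$ on a minimiser. Then $\langle\pi w,f\rangle>b$. Let $b\uparrow\beta^*$. ∎

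**Proof of Corollary 3.11.**

(a) Enlarging $\Pi$ enlarges $\mathcal C$. For the largest class, Theorem 3.6 gives the price.

(b) Put $f_v=v\cdot\nabla\log\pi_{\bar\theta}$. It is the limit of $s^{-1}\log(\pi_{\bar\theta+sv}/\pi)$ as $s\downarrow0$, so it lies in $\mathcal C$. Since $\sigma_v=\pi(1+f_v)$, formula (3) gives the lower bound.

Under concavity, $\log(\pi_\theta/\pi)\le f_{\theta-\bar\theta}$. The cone $\{f:f\le f_v\text{ for some }v\}$ is polyhedral, hence closed, and so it contains $\mathcal C$. Replacing a feasible $f$ in (3) by a dominating $f_v$ preserves feasibility and does not lower the objective.

(c) Write $N_t(o,a)$ for the marginal of $N$ at step $t$, and put $d_t(o)=P_\pi(o_t=o)>0$. For the Markov class, a vector $N\ge0$ lies in $\mathcal C^\circ$ exactly when $N_t(o,a)=N_t(o)\pi_t(a\mid o)$ for all $t,o,a$. So $c\ge0$ is feasible in (9) exactly when there are numbers $\lambda_t(o)$ with

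$$c_t(o,a)=d_t(o)\,\pi_t(a\mid o)\bigl(\lambda_t(o)-Q_t(o,a)\bigr).$$

Non-negativity requires $\lambda_t(o)\ge\max_aQ_t(o,a)$. Summing over $(o,a)$ gives $|c|\ge\mathbb E_\pi[\max_aQ_t(o_t,a)]-J(\pi)$ for each $t$.

Conversely, start from $\lambda_t(o)=\max_aQ_t(o,a)$. Add a non-negative constant to each $\lambda_t$ so that all $T$ marginals have the same mass, equal to the largest of these bounds. Marginals of equal mass are realised by a multiple of a product measure on transcripts.

(d) By concavity of the log-likelihood, $\pi$ maximises it over the convex hull of $\Pi$ exactly when $\langle N,\sigma/\pi\rangle\le|N|$ for all $\sigma\in\Pi$.

Suppose this fails for some $\sigma$, although $\pi$ is a maximiser over $\Pi$. Take uniform observations and $r=\kappa N/(\pi e)$, with $\kappa>0$ small enough that $r\le1$. Then $\pi w=\kappa N\in\mathcal C^\circ$, so the price is zero. However, $J(\sigma)=\kappa\langle N,\sigma/\pi\rangle>\kappa|N|=J(\pi)$.

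If there is no such failure, apply the inequality to $N=\pi w+c+\delta P_\pi$, where $c$ attains (9). It gives $J(\sigma)\le J(\pi)+\beta^*+\delta$ for all $\sigma\in\Pi$ and $\delta>0$. ∎

## Appendix E: Details of the two constructions

### E.1 Corridor game

Put $p=v/8$ and $q=v/4$. Let $x$ and $y$ be the probabilities of *bold* and *gamble*. Let $u$ be the probability of *right* at the door, so that the value there is $U=u+(1-u)q$. The final window excludes the first action, so the same $u$ applies to both routes. From round 1 onwards the agent plays *right* at home, because only that action can succeed.

Suppose that in a round $k\ge1$ the overseer adds demonstrations of (*gamble*, *wrong*) with success mass $b$. Their volume is $b/(pq)$. Maximum likelihood gives

$$x'=\frac{xU}{Z},\qquad y'=\frac{pyU+b}{Z},\qquad u'=\frac{(x+py)u}{(x+py)U+b},$$

where $Z=(1-x-y)v+(x+py)U+b$.

*Without an overseer,* $b=0$. The odds $u/(1-u)$ are multiplied by $1/q$ in each round, so $U\to1$. The ratio $y/x$ is multiplied by $p<1$, and $x/(1-x-y)$ is multiplied by $U/v\to1/v>1$. Hence $x\to1$ and $J(\pi_k)\to1$.

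*With an overseer,* set $b_k=\frac v{20}(\frac23)^{k-1}$ for $k\ge1$. We maintain the inequalities

$$x_k\le b_k/2,\qquad y_k\le4b_k/v,\qquad u_k\le v/4. \tag{10}$$

In round 0, add demonstrations of (*gamble*, *wrong*) with success mass $4/v$, and of (*safe*, *right*) with success mass $M$. Then $u_1\le v/4$, $x_1\le1/M$ and $y_1\le(1+4/v)/M$. So (10) holds at $k=1$ for large $M$.

If (10) holds at $k$, then $x_k+y_k\le\frac14$, $Z\ge3v/4$, $U\le v/2$ and $py_k\le b_k/2$. Therefore

$$x_{k+1}\le\tfrac23x_k,\qquad y_{k+1}\le\frac{5b_k}{3v}\le\frac{4b_{k+1}}v,\qquad u_{k+1}\le\frac{x_k+py_k}{b_k}\,u_k\le u_k.$$

So (10) holds for all $k\ge1$, and the agent converges to (*safe*, *right*), which has value $v$. The total volume is finite because $\sum_kb_k<\infty$. This proves Theorem 4.1. ∎

### E.2 Guidance

Let $N^+$ be the success-labelled mass of the pooled data, and $N^{\rm all}$ its mass under both labels. The guided policy is proportional to the weight

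$$W(h,a)=N^+(h,a)^\gamma\,N^{\rm all}(h,a)^{1-\gamma}\le N^+(h,a),$$

with $W=0$ when $N^+=0$. Put

$$\kappa=\min_{h\in\mathcal H}P_\pi(h)V^\pi(h)>0,\qquad x_k=\max_{h\in\mathcal H}\bigl(1-\pi_k(\pi(h)\mid h)\bigr).$$

Call $(h,a)$ a *deviation* if $h\in\mathcal H$ and $a\ne\pi(h)$. Let $m$ be the number of deviations.

In round 0, add the successes $M\pi w$. Every deviation has weight at most $1$. For $h\in\mathcal H$ we have $W(h,\pi(h))\ge(M\kappa)^\gamma(M+1)^{1-\gamma}$, which tends to infinity with $M$. So $x_1$ can be made as small as we wish.

In round $k\ge1$, add one transcript through each deviation, labelled as a failure and with mass $\sqrt{x_k}$. Suppose $x_k$ is small enough that $m\sqrt{x_k}\le1$ and $(1-x_k)^T\ge\frac12$.

- A deviation has $N^+\le x_k$ and $N^{\rm all}\ge\sqrt{x_k}$, so its weight is at most $x_k^{(1+\gamma)/2}$.
- A target action has $N^+\ge(1-x_k)^T\kappa\ge\kappa/2$ and $N^{\rm all}\le2$, so its weight is at least $(\kappa/2)^\gamma2^{1-\gamma}$.

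Hence $x_{k+1}\le Cx_k^{(1+\gamma)/2}$, with $C$ independent of $k$ and $M$. The exponent exceeds one, so a small enough $x_1$ gives $x_{k+1}\le x_k/2$ for all $k\ge1$. Then $P_{\pi_k}\to P_\pi$, and the total outside mass is at most $M+m\sum_{k\ge1}\sqrt{x_k}<\infty$. This proves Theorem 4.2. ∎
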